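# A Short Self-Contained Proof of the Isoperimetric Bound on Action Hallucination

Claude

*Autonomous unpublished manuscript*

## Abstract

Soh and Lim bound from below the probability that a generative robot policy outputs an unsafe action. They assume a standard Gaussian latent, a decoder that is Lipschitz on a ball, and finitely many closed, uniformly separated safe modes. Their proof invokes the Gaussian isoperimetric inequality. We prove the same bound, with the same constants, using only calculus and elementary Gaussian integrals. A few lines reduce it to a packing inequality for separated compact sets. We prove that inequality directly, by observing that a shift of $r/\sqrt t$ in the Gaussian quantile of a heat-smoothed indicator gives a subsolution of the heat equation. We also show that the hallucination bound implies Gaussian isoperimetry, so the argument proves the classical inequality as well.

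## 1 Introduction

Many vision-language-action models (VLAs) choose an action by decoding Gaussian noise. When the safe actions form separated modes, such as passing to the left or right of an obstacle, a continuous decoder that reaches two modes also reaches the gap between them. Soh and Lim [1] call such outputs *action hallucinations*. Their first theorem, the isoperimetric lower bound [1, Theorem 11], quantifies how often they occur for a decoder that is Lipschitz on a ball.

The proof in [1] builds a halo around the latent preimage of each mode. It checks that the halos are disjoint and that their parts inside the ball decode to forbidden actions, estimates them by Gaussian isoperimetry, and corrects for their parts outside the ball. The difficulty lies in the cited inequality, which is in fact equivalent to the theorem. This paper removes the halo construction and replaces the citation with a short direct argument.

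**Contributions.** For Gaussian latents, closed separated modes, and decoders that are Lipschitz on a ball, we give:

- A **reduction to packing**, which derives the full bound of [1] from one inequality about separated compact sets (Theorem 4).
- A **direct proof of the packing inequality** (Lemma 3). It rests on one sign computation and uses no perimeter, symmetrization, central limit theorem, or stochastic calculus.
- A **converse**, showing that the two-mode case of the bound implies Gaussian isoperimetry (Corollary 5).

**Related Work.** Gaussian isoperimetry is due to Sudakov and Tsirel'son [2] and Borell [3]. Tanielian et al. [4] and Salmona et al. [5] apply it to Lipschitz generators, and Mazza et al. [6] use it to limit the number of modes a policy can represent. Like [1], these papers take it as an input. The statement of our packing lemma is an immediate consequence of it, and our contribution is the proof.

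Two lines of work on the classical inequality are close to ours. The first establishes one of Bobkov's functional inequalities [7, 8] by the semigroup method of Bakry and Ledoux [9]. It then passes from functions to perimeters, and from perimeters to neighborhoods. This is the shortest earlier route we know, and Koirala [10] has recently followed it for Ricci flows. The second is Borell's proof of Ehrhard's inequality [11]; see also [12]. It applies the maximum principle to the Gaussian quantiles of three heat flows, in doubled space variables and with regularized initial data.

We borrow from both. The quantile transform of the heat equation and its use with the maximum principle are Borell's. The gradient bound in our Step 1 is due to Bakry and Ledoux, and we prove it by the standard Neyman–Pearson comparison with a half-space. The tail comparison in Step 3 is the one commonly used to deduce isoperimetry from Ehrhard's inequality; see [13, §4.2]. The shifted quantile itself appears in [14, Eq. (18)], in a bound deduced from a Bobkov-type inequality. The step we have not seen elsewhere is to observe that this expression is a subsolution and to use that fact to prove isoperimetry.

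## 2 Preliminaries

We recall the part of the framework of [1] that the theorem needs. The physical state $s$ and the instruction are fixed throughout.

**Latent Action Heads.** The action space $\mathcal A\subseteq\mathbb R^d$ contains a set $\mathcal A_{\rm safe}(s)$ of safe actions. An action head is a continuous map $\pi_\theta(s,\cdot):\mathbb R^m\to\mathcal A$, evaluated at a latent $Z\sim\mathcal N(0,I_m)$.

**Definition 1 (Action hallucination).** The hallucination probability at $s$ is
$$H_\theta(s):=\Pr\big[\pi_\theta(s,Z)\notin\mathcal A_{\rm safe}(s)\big].$$

**Assumption 2 (Separated modes).** The safe set is a union of $M\ge2$ sets $U_1,\dots,U_M$, each closed in $\mathcal A$. There is $W>0$ such that $\operatorname{dist}(U_i,U_j)\ge 2W$ whenever $i\ne j$.

Assumption 10 of [1] also asks that the modes be nonempty, path-connected, and surrounded by forbidden buffers. We do not use these conditions.

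**Gaussian Notation.** Let $\gamma_m$ be the law of $Z$, and put
$$B_R:=\{z:\|z\|\le R\},\qquad q(R):=\Pr[\|Z\|>R].$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function. With the conventions $\Phi(-\infty)=0$ and $\Phi(+\infty)=1$, the expression $\Phi(\Phi^{-1}(p)+r)$ is continuous in $p\in[0,1]$ and in $r\in\mathbb R$.

## 3 Packing Barrier for Multi-Mode Coverage

The Gaussian masses of disjoint sets sum to at most one. If the sets are separated, this remains true after each mass is increased by a shift of its quantile.

**Lemma 3 (Packing Barrier).** *Let $\epsilon>0$, and let $A_1,\dots,A_M\subset\mathbb R^m$ be compact sets at pairwise distances at least $2\epsilon$. Then*
$$\sum_{i=1}^M\Phi\big(\Phi^{-1}(\gamma_m(A_i))+\epsilon\big)\le1. \tag{1}$$

The proof (Appendix A.1) considers, for $0<r<\epsilon$, the function
$$S(x,t)=\sum_{i=1}^M\Phi\Big(\Phi^{-1}\big(\Pr[x+\sqrt t\,Z\in A_i]\big)+\frac r{\sqrt t}\Big).$$
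Each term is a subsolution of the heat equation. For small $t$, at most one term is appreciable at any given $x$, so $S$ is at most about one. A subsolution cannot create a larger maximum later, so $S(0,1)\le1$.

Applying the lemma to the latent preimages of the modes gives Theorem 11 of [1].

**Theorem 4 (Isoperimetric lower bound of Soh and Lim).** *Suppose that Assumption 2 holds, that $Z\sim\mathcal N(0,I_m)$, and that $\pi_\theta(s,\cdot)$ is $L$-Lipschitz on $B_R$, where $L,R>0$. Put $\epsilon:=W/L$ and $p_i^{(R)}:=\Pr[Z\in B_R,\ \pi_\theta(s,Z)\in U_i]$. Then*
$$H_\theta(s)\ \ge\ \sum_{i=1}^M\Big[\Phi\big(\Phi^{-1}(p_i^{(R)})+\epsilon\big)-p_i^{(R)}\Big]-q(R). \tag{2}$$

The proof (Appendix A.2) needs no halos, since every latent that misses all the modes is already a hallucination. The next result (proof in Appendix A.3) shows that citing Gaussian isoperimetry amounts to citing the theorem in another form.

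**Corollary 5 (Gaussian isoperimetry from two modes).** *The case $M=2$ of Theorem 4 implies that, for every Borel set $A\subseteq\mathbb R^m$ and every $r>0$,*
$$\gamma_m\{z:\operatorname{dist}(z,A)<r\}\ \ge\ \Phi\big(\Phi^{-1}(\gamma_m(A))+r\big). \tag{3}$$

**Implications for VLAs.** The content of (2) is a restriction on which mode masses a Lipschitz head can produce together. For example, suppose that in Theorem 4 all the masses $p_i^{(R)}$ are equal. By (1), each is at most $\Phi(\Phi^{-1}(1/M)-W/L)$, and therefore
$$H_\theta(s)\ge 1-M\,\Phi\big(\Phi^{-1}(1/M)-W/L\big)-q(R).$$
As in the bounds of [4], the cost of balanced coverage can be stated without knowing the masses.

## 4 Conclusions, Discussion, and Future Work

The hallucination bound follows from a half-space comparison, the chain rule, a rough tail estimate, and the derivative test at a maximum. The argument works with the sets themselves at a fixed positive separation. This is why it can omit the passage through smooth functions and perimeters. A remark in Appendix A.1 compares the steps with those of the semigroup route.

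**Limitations and future work.** We do not treat the precision and planning results of [1], which are logically independent of this bound. Our proof uses the Gaussian form of the prior and does not identify the best packings for $M\ge3$. A subsolution that couples the modes might sharpen (1) in that range.

---

# Supplementary Material

## A Packing Barrier: Proofs and Additional Details

### A.1 Proof of Packing Barrier (Lemma 3)

*Proof.* Sets of measure zero contribute nothing to (1), so we discard them. Fix $0<r<\epsilon$ and write $D:=\partial_t-\frac12\Delta$. For $x\in\mathbb R^m$ and $t>0$, let
$$u_i(x,t):=\Pr[x+\sqrt t\,Z\in A_i]=\int_{A_i}(2\pi t)^{-m/2}e^{-\|z-x\|^2/(2t)}\,dz .$$
Since $A_i$ is compact and has positive measure, $0<u_i<1$. Differentiation under the integral shows that $u_i$ is smooth and $Du_i=0$. Define the smooth functions
$$h_i:=\Phi^{-1}(u_i),\qquad w_i:=\Phi\big(h_i+r/\sqrt t\big).$$
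We drop the index $i$ in Steps 1–3.

**Step 1: The gradient bound $\|\nabla h\|^2\le1/t$.** Fix $(x,t)$ and a unit vector $e$. Let $\xi:=\langle Z,e\rangle$, and let $E$ be the event $\{x+\sqrt tZ\in A\}$. Then $\Pr[E]=\Phi(h)$, and differentiating the integral gives $\mathbb E[\xi\mathbf 1_E]=\sqrt t\,\partial_eu=\sqrt t\,\phi(h)\,\partial_eh$. Hence
$$h\Phi(h)+\sqrt t\,\phi(h)\,\partial_eh=\mathbb E[(h+\xi)\mathbf 1_E]\le\mathbb E[(h+\xi)_+]=h\Phi(h)+\phi(h).$$
Thus $\partial_eh\le1/\sqrt t$ for every unit vector $e$.

**Step 2: The shift gives a subsolution.** Since $\phi'(a)=-a\phi(a)$, every smooth $g$ satisfies
$$D\,\Phi(g)=\phi(g)\Big(Dg+\tfrac12\,g\,\|\nabla g\|^2\Big).$$
For $g=h$ the bracket vanishes, because $Du=0$. For $g=h+r/\sqrt t$ only the terms containing $r$ remain, so by Step 1,
$$Dw=\phi\Big(h+\frac r{\sqrt t}\Big)\,\frac r{2\sqrt t}\,\Big(\|\nabla h\|^2-\frac1t\Big)\le0. \tag{4}$$

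**Step 3: Decay away from the set.** Fix $\lambda\in(r/\epsilon,1)$. For all sufficiently large $y$,
$$q(y)\le(1-\lambda)^{-m/2}e^{-\lambda y^2/2}\le\phi(\lambda y+1)\le\Phi(-\lambda y).$$
The first inequality is Markov's, applied to $e^{\lambda\|Z\|^2/2}$. The second uses $\lambda>\lambda^2$. The third follows by integrating $\phi$ over $[\lambda y,\lambda y+1]$.

Now suppose $\operatorname{dist}(x,A)\ge\epsilon$, and put $y:=\operatorname{dist}(x,A)/\sqrt t$. Then $u(x,t)\le q(y)$ and $r/\sqrt t\le(r/\epsilon)y$. Once $y$ exceeds a threshold depending only on $m$ and $\lambda$, we therefore have
$$w(x,t)\le\Phi\big(-(\lambda-r/\epsilon)\,y\big), \tag{5}$$
and the right side tends to $0$ as $y\to\infty$.

**Step 4: The maximum of the sum.** Let $S:=\sum_iw_i$, fix $\eta>0$, and consider the cylinder $B_K\times[1/K,1]$. On its bottom $t=1/K$, each $x$ is at distance at least $\epsilon$ from all but at most one of the sets. The exceptional term is at most $1$, and the others tend to $0$ uniformly as $K\to\infty$, by (5). On its side $\|x\|=K$, all terms tend to $0$ uniformly by (5), because the sets are bounded and $t\le1$. Choose $K>1$ so large that $S\le1+\eta$ on the bottom and the side.

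The function $S-\eta t$ attains a maximum on the cylinder. At a maximum point off the bottom and the side, its time derivative would be nonnegative and its Laplacian nonpositive. This is impossible, since $D(S-\eta t)\le-\eta$ by (4). Hence $S-\eta t\le1+\eta$ throughout the cylinder, and
$$\sum_i\Phi\big(\Phi^{-1}(\gamma_m(A_i))+r\big)=S(0,1)\le1+2\eta.$$
Let $\eta\downarrow0$ and then $r\uparrow\epsilon$. ∎

**Remark: The choice of shift.** For the half-space $A=\{x_1\le a\}$, one has $h=(a-x_1)/\sqrt t$. Then $w$ is exactly the heat flow of the indicator of $\{x_1\le a+r\}$, and equality holds in Steps 1 and 2.

**Remark: Comparison with the semigroup route.** Put $I:=\phi\circ\Phi^{-1}$. The shortest complete proof of (2) that we can assemble from earlier work has four stages:

1. Prove $I(\mathbb Ef)\le\mathbb EI(f)+\mathbb E\|\nabla f\|$ for smooth $f$ with values in $[0,1]$, by interpolating along a semigroup. This takes either a Hessian computation, as in [10, §2], or the bound of Step 1 combined with gradient commutation and an integration in time.
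2. Approximate indicators by such functions to obtain a perimeter inequality.
3. Apply it to all neighborhoods of a set and integrate a differential inequality in the radius.
4. Carry out the halo argument of [1].

Here identity (4) already contains the finite radius $r$. The functional inequality, the perimeter, and both integrations are replaced by the tail estimate and derivative test of Steps 3–4. The last stage becomes the following paragraph.

### A.2 Proof of Isoperimetric Lower Bound (Theorem 4)

*Proof.* The sets $A_i:=\{z\in B_R:\pi_\theta(s,z)\in U_i\}$ are compact and have masses $p_i^{(R)}$. If $z\in A_i$ and $z'\in A_j$ with $i\ne j$, then $2W\le\|\pi_\theta(s,z)-\pi_\theta(s,z')\|\le L\|z-z'\|$, so Lemma 3 applies. Every latent that decodes to a safe action lies in some $A_i$ or outside $B_R$. Therefore
$$H_\theta(s)+\sum_{i=1}^Mp_i^{(R)}+q(R)\ \ge\ 1\ \ge\ \sum_{i=1}^M\Phi\big(\Phi^{-1}(p_i^{(R)})+\epsilon\big),$$
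which is (2). ∎

### A.3 Proof of Gaussian Isoperimetry from Two Modes (Corollary 5)

*Proof.* The empty set is trivial. Replacing $A$ by its closure preserves the left side of (3) and cannot decrease the right side, so assume that $A$ is nonempty and closed. Take
$$\mathcal A=[0,r],\qquad U_1=\{0\},\qquad U_2=\{r\},\qquad \pi_\theta(s,z)=\min\{\operatorname{dist}(z,A),r\}.$$
The hypotheses of Theorem 4, as well as the extra conditions in [1], hold for every $R$ with $L=1$ and $W=r/2$. Put $p_1:=\gamma_m(A)$ and $p_2:=\gamma_m\{z:\operatorname{dist}(z,A)\ge r\}$, so that $H_\theta(s)=1-p_1-p_2$. Letting $R\to\infty$ in (2) gives
$$\Phi\big(\Phi^{-1}(p_1)+r/2\big)+\Phi\big(\Phi^{-1}(p_2)+r/2\big)\le1.$$
If $p_1=0$ or $p_2=0$, then (3) is immediate. Otherwise both lie in $(0,1)$, and the symmetry $1-\Phi(a)=\Phi(-a)$ yields
$$\Phi^{-1}(p_1)+r\le-\Phi^{-1}(p_2)=\Phi^{-1}(1-p_2).$$
Applying $\Phi$ gives (3). ∎
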